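# Revisable Belief with Checkable Reasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-agent Conditional Doxastic Logic $\mathsf{CDL}$ expresses AGM belief revision in a modal language. We determine which of its theorems can be made explicit when reasons must be checkable in polynomial time. Let $\mathsf{CDL_P}$ be its preferential subsystem, and let $\mathsf{CDL_D}$ add Disjunctive Rationality. We show that a set of $\mathsf{CDL}$-theorems that includes $\mathsf{CDL_P}$ is realized by polynomial-time operations, in some system of checkable reasons, if and only if it is contained in $\mathsf{CDL_D}$ or $\mathrm P=\mathrm{NP}$. If only the size of the new reasons is bounded, the same holds with $\mathrm{NP}=\mathrm{coNP}$. Five explicit postulates suffice for the positive part. In arithmetic no complexity assumption is needed: $\mathsf{CDL_D}$ is the largest logic of any sound, recursively enumerable theory of conditional belief that extends a basic one defined from Peano Arithmetic. Finally, for reason systems that simulate a basic one, we prove a similar dichotomy for postulates about arbitrary ordinal attitudes, such as entrenchment and belief after contraction.

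## 1 Introduction

*Conditional Doxastic Logic* $\mathsf{CDL}$ is the single-agent case of a logic due to Board [8] and named by Baltag and Smets [6]. Its formula $B^\psi\varphi$ says that revision by $\psi$ leads the agent to believe $\varphi$, and its axioms correspond to the AGM postulates [2]. Baltag, Renne, and Smets [5] introduced a counterpart $\mathsf{JCDL}$, in the tradition of Artemov's Logic of Proofs [3], in which terms name the reasons for conditional beliefs. They realize every $\mathsf{CDL}$-theorem using *certificates* $c_\varphi$. In their semantics, $c_\varphi$ supports $\varphi$ exactly when $\varphi$ is believed, so checking a certificate is the same problem as deciding the belief. They close by asking for an explicit version of the AGM principles.

We take up this question for reasons that can be checked. The following example shows that something must then be given up. An agent prefers $p$-worlds to $\lnot p$-worlds and has no other preference. She believes $p$. So by the AGM postulate of Vacuity, for each Boolean formula $\theta$ not containing $p$,
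$$B^\top(p\land\theta)\qquad\text{or}\qquad B^{\lnot(p\land\theta)}p .$$
The first alternative holds when $\theta$ is a tautology, and the second when it is not. An operation that turns her reason for $p$ into a checkable reason for one of the alternatives therefore decides whether $\theta$ is a tautology.

Our main result, Theorem 5.6, locates the exact boundary. Preferential logic together with Disjunctive Rationality can be realized efficiently. If $\mathrm P\neq\mathrm{NP}$, then no system of checkable reasons efficiently realizes preferential logic together with even one formula beyond this. The theorem makes no assumption about the syntax of reasons or the form of the operations on them. Theorem 5.8 is an unconditional arithmetical version, and Theorem 5.11 treats other attitudes.

The idea of measuring logical omniscience by proof complexity is due to Artemov and Kuznets [4], and our reason systems are proof systems in the sense of Cook and Reckhow [10]. Justifications have been added to belief expansion [17], to AGM-style revision [15], and to conditional obligation [12]. Those works develop particular systems, whereas our theorem ranges over all systems of checkable reasons. Deciding a revised belief is known to be hard [11, 18], but this does not tell us which postulates are hard once reasons for their premises are supplied. Disjunctive Rationality appears in [16]. Freund [14] characterized it, and its interval semantics was developed for belief change by Rott [20] and by Booth and Varzinczak [9]. What is new here is its identification as the limit of explicit belief revision.

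## 2 Plausibility models

A *world* is a finite set of propositional letters, namely those true at it. *Boolean formulas* are built from letters, $\bot$, and $\to$, with the usual abbreviations.

**Definition 2.1 (Belief states).** A *belief state* is a list $\Gamma=(\gamma_1,\dots,\gamma_m)$ of Boolean formulas, in decreasing order of priority. The *rank* of a world $w$ is
$$\kappa(w)=\sum_{i\,:\,w\not\models\gamma_i}2^{m-i}.$$
The plausibility model $M_\Gamma$ consists of all worlds, with $w\le v$ iff $\kappa(w)\le\kappa(v)$. Lower worlds are more plausible.

This is the ordering used in linear base revision [18]. We write $[\kappa\le a]$ and $[\kappa\ge a]$ for Boolean formulas defining the indicated sets of worlds. They are obtained in polynomial time by substituting the $\gamma_i$ into a comparison formula that depends only on $m$ and $a$. We take $[\kappa\ge0]$ to be $\top$, and we write $y^\downarrow$ for $[\kappa\le\kappa(y)]$.

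If finitely many formulas partition the worlds, then any assignment of natural numbers to them is the rank function of a belief state. Each $\gamma_i$ can be taken to be a disjunction of some of these formulas.

**Definition 2.2 (Interval models).** An *interval model* over a finite set of letters is a nonempty set $U$ of valuations of those letters, with functions $l,r:U\to\mathbb N$ such that $l\le r$. For $X\subseteq U$, let $r(X)$ be the least value of $r$ on $X$, with $r(\emptyset)=\infty$, and define
$$\min X=\{u\in X\mid l(u)\le r(X)\}.$$
All other letters are treated as false.

In our application, the interval $[l(u),r(u)]$ records what has been established about the least rank of a world of kind $u$. An example establishes the upper bound, and a proof establishes the lower bound.

## 3 Conditional Doxastic Logic

### 3.1 Language and semantics

**Definition 3.1 (Language and truth).** Formulas are given by
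$$\varphi::=p\mid\bot\mid(\varphi\to\varphi)\mid B^\varphi\varphi ,$$
and $B\varphi$ abbreviates $B^\top\varphi$. In $M_\Gamma$ or in an interval model, $B^\psi\varphi$ is true everywhere if $\min[\![\psi]\!]\subseteq[\![\varphi]\!]$, and nowhere otherwise.

A *conditional* is a formula $B^\psi\varphi$ with $\psi$ and $\varphi$ Boolean. A *claim* is a pair $(\Gamma,C)$ of a belief state and a conditional. It is *true* if $C$ is true in $M_\Gamma$.

**Definition 3.2 (Reducts).** For a set $S$ of conditionals, the translation $A\mapsto A^S$ into Boolean formulas fixes letters and $\bot$, commutes with $\to$, and satisfies
$$(B^\psi\varphi)^S=\begin{cases}\top&\text{if }B^{\psi^S}\varphi^S\in S,\\ \bot&\text{otherwise.}\end{cases}$$
Let $Q(A)$ be the set of all $B^{\psi^S}\varphi^S$, where $B^\psi\varphi$ is a subformula of $A$ and $S$ is arbitrary.

The set $Q(A)$ is finite, and $A^S$ depends only on $S\cap Q(A)$. If $S$ is the set of conditionals true in one of our models, then $A$ and $A^S$ have the same truth set there.

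### 3.2 The theories $\mathsf{CDL_P}$ and $\mathsf{CDL_D}$

**Definition 3.3 (Theories).** $\mathsf{CDL_P}$ is defined in Table 1. Adding the first of the following schemes gives $\mathsf{CDL_D}$, and adding the second gives $\mathsf{CDL}$.
$$\begin{aligned}\text{(DR)}&\quad B^{\psi\lor\chi}\varphi\to B^\psi\varphi\lor B^\chi\varphi\\ \text{(RM)}&\quad B^\psi\chi\to B^\psi\lnot\varphi\lor B^{\psi\land\varphi}\chi\end{aligned}$$

| Name | Scheme or rule |
|---|---|
| (CL) | Finitely many schemes for classical propositional logic |
| (K) | $B^\psi(\varphi\to\chi)\to(B^\psi\varphi\to B^\psi\chi)$ |
| (Succ) | $B^\psi\psi$ |
| (CM) | $B^\psi\varphi\land B^\psi\chi\to B^{\psi\land\varphi}\chi$ |
| (Or) | $B^\psi\varphi\land B^\chi\varphi\to B^{\psi\lor\chi}\varphi$ |
| (PI) | $B^\psi\chi\to B^\varphi B^\psi\chi$ |
| (NI) | $\lnot B^\psi\chi\to B^\varphi\lnot B^\psi\chi$ |
| (WCon) | $B^\psi\bot\to\lnot\psi$ |
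| (MP) | From $\varphi\to\chi$ and $\varphi$, infer $\chi$ |
| (MN) | From $\varphi$, infer $B^\psi\varphi$ |
| (LE) | From $\psi\leftrightarrow\chi$, infer $B^\psi\varphi\leftrightarrow B^\chi\varphi$ |

*Table 1. The theory $\mathsf{CDL_P}$, an introspective version of the preferential system of [16].*

The theory $\mathsf{CDL_P}$ derives
$$\text{(Inc)}\quad B^{\psi\land\varphi}\chi\to B^\psi(\varphi\to\chi).$$
Indeed, under the premise, $\varphi\to\chi$ is believed conditional on each of $\psi\land\varphi$ and $\psi\land\lnot\varphi$, so (Or) and (LE) apply.

The schemes (KM) and (Comm) of [5] follow from (CM) and (LE), while (CM), (Or), and (LE) are derived in [5]. So our $\mathsf{CDL}$ is the theory of that paper. It is sound and complete for well-founded total preorders [8, 5]. These validate (DR), and hence $\mathsf{CDL_P}\subseteq\mathsf{CDL_D}\subseteq\mathsf{CDL}$.

**Theorem 3.4 (Interval completeness; adapted from [14, 20, 9]).** A formula is a $\mathsf{CDL_D}$-theorem iff it is true throughout every interval model over its letters.

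*Proof.* See the appendix. ∎

## 4 AGM Belief Revision

**Definition 4.1 (Postulates).** A *postulate* is a formula
$$C_1\land\dots\land C_m\to D_1\lor\dots\lor D_n\qquad(m\ge0,\ n\ge1)$$
whose *premises* $C_i$ and *conclusions* $D_j$ are conditionals.

Read $B^\psi\varphi$ as $\varphi\in T*\psi$, where $T$ is the agent's belief set. Then Success, Inclusion, Superexpansion, and the schematic instances of Closure and Extensionality become $\mathsf{CDL_P}$-theorems. Consistency holds in each $M_\Gamma$. Subexpansion becomes (RM), and the part of Vacuity not covered by Inclusion becomes
$$\text{(Vac)}\quad Bp\to B\lnot q\lor B^qp .$$

A hypothesis that something is *not* believed has been moved to the right of the arrow. This agrees with Justification Logic, where the negation of a justification assertion expresses only a failure of support. Section 5.5 also covers the reading on which non-belief has reasons of its own.

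**Remark 4.2 (Failure of Vacuity).** Give the valuations $p\land\lnot q$, $p\land q$, and $\lnot p\land q$ the intervals $[0,0]$, $[0,1]$, and $[1,1]$. This model refutes (Vac). So, as observed in [9], neither Vacuity nor Subexpansion holds for intervals.

## 5 Checkable reasons

### 5.1 Reason systems and realization

**Definition 5.1 (Reason systems).** A *reason system* is a polynomial-time decidable relation, "the string $t$ is a reason for the claim $(\Gamma,C)$," under which exactly the true claims have reasons. A *stock* is a finite set of strings.

**Definition 5.2 (Realization).** Fix a reason system and a formula $A$. Let $\Gamma$ be a belief state, and let $\sigma$ substitute Boolean formulas for the letters of $A$. For a stock $Y$, let $S(Y)$ consist of the conditionals $C$ over those letters such that $Y$ contains a reason for $(\Gamma,C\sigma)$. We say that $Y$ *verifies* $A$ at $(\Gamma,\sigma)$ if $A^{S(Y)}\sigma$ is a tautology.

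- The system *realizes $A$ in polynomial size* if, for all $\Gamma$, $\sigma$, and stocks $X$, some stock $Y\supseteq X$ of size polynomial in $|\Gamma|+|\sigma|+|X|$ verifies $A$ at $(\Gamma,\sigma)$.
- It *realizes $A$ in polynomial time* if such a $Y$ can be computed in polynomial time.

A set of formulas is realized if each member is. The polynomial may depend on the member.

So the agent can extend whatever reasons she has until $A$ is true with "believes" read as "has a reason for." For a postulate, the definition amounts to the familiar requirement that reasons for all the $C_i\sigma$ yield a reason for some $D_j\sigma$. Indeed, if $X$ lacks a reason for some premise, we may take $Y=X$.

### 5.2 Terms and explicit postulates

Our basic reason for $B^\psi\varphi$ will consist of a $\psi$-world $y$ and a derivation of $\psi\to\varphi$ from $y^\downarrow$. The world $y$ need not be minimal.

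**Definition 5.3 (The term system).** Terms are given by
$$t::=x\mid c_\alpha\mid e_y\mid(t\cdot t)\mid(t+t),$$
where $x$ is a variable, $\alpha$ is a Boolean instance of (CL), and $y$ is a world.

Fix $\Gamma$, a Boolean formula $\psi$, and a finite set $Z$ of worlds. Call $e_y$ *live* if some $z\in Z$ satisfies $\psi$ and has $z\le y$. For closed terms, define $\mathrm{Th}=\mathrm{Th}^\psi_Z$ by
$$\begin{aligned}\mathrm{Th}(c_\alpha)&=\{\alpha\},\\ \mathrm{Th}(e_y)&=\{y^\downarrow\}\text{ if $e_y$ is live, and $\emptyset$ otherwise},\\ \mathrm{Th}(s\cdot t)&=\{\chi\mid(\varphi\to\chi)\in\mathrm{Th}(s)\text{ for some }\varphi\in\mathrm{Th}(t)\},\\ \mathrm{Th}(s+t)&=\mathrm{Th}(s)\cup\mathrm{Th}(t).\end{aligned}$$
Let $Z(t)$ be the set of worlds named in $t$. We write $t\rhd^\psi\varphi$ if $\varphi\in\mathrm{Th}^\psi_{Z(t)}(t)$. For $C=B^\psi\varphi$, we write $t:C$ for $t\rhd^\psi(\psi\to\varphi)$. In the *term system*, a reason for $(\Gamma,C)$ is a closed term $t$ such that $t:C$.

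Thus $t\rhd^\psi\varphi$ says that $t$ derives $\varphi$ from beliefs that it shows to survive $\psi$. The definition of $t:C$ follows the Levi identity, with survival understood as in severe withdrawal [21].

| Name | Explicit postulate |
|---|---|
| (eAx) | $c_\alpha\rhd^\psi\alpha$ |
| (eK) | $s\rhd^\psi(\varphi\to\chi)\land t\rhd^\psi\varphi\to(s\cdot t)\rhd^\psi\chi$ |
| (eSum) | $s\rhd^\psi\varphi\lor t\rhd^\psi\varphi\to(s+t)\rhd^\psi\varphi$ |
| (eShift) | $s\rhd^\psi(\psi\to\chi)\land t\rhd^\psi\varphi\to(s+t)\rhd^\chi\varphi$ |
| (eSplit) | $t\rhd^{\psi\lor\chi}\varphi\to t\rhd^\psi\varphi\lor t\rhd^\chi\varphi$ |

*Table 2. Explicit revision postulates, for Boolean $\varphi,\psi,\chi$.*

**Theorem 5.4 (Realization of $\mathsf{CDL_D}$).** The term system is a reason system, satisfies Table 2, and realizes $\mathsf{CDL_D}$ in polynomial time.

*Proof.* See the appendix. ∎

For postulates, this has a syntactic form in the style of [3].

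**Theorem 5.5 (Normal realization of postulates).** A postulate $\bigwedge_iC_i\to\bigvee_jD_j$ is a $\mathsf{CDL_D}$-theorem iff there is a term $t(x_1,\dots,x_m)$ without world constants such that
$$\bigwedge_i x_i:C_i\ \to\ \bigvee_j t:D_j$$
is a propositional consequence of instances of Table 2.

*Proof.* See the appendix. ∎

### 5.3 Relationship to $\mathsf{CDL}$

We now ask whether some other choice of reasons does better.

**Theorem 5.6 (Dichotomy).** Let $L$ be any set of formulas with $\mathsf{CDL_P}\subseteq L\subseteq\mathsf{CDL}$.

1. Some reason system realizes $L$ in polynomial time iff $L\subseteq\mathsf{CDL_D}$ or $\mathrm P=\mathrm{NP}$.
2. Some reason system realizes $L$ in polynomial size iff $L\subseteq\mathsf{CDL_D}$ or $\mathrm{NP}=\mathrm{coNP}$.

*Proof.* See the appendix. ∎

The hypothesis $\mathsf{CDL_P}\subseteq L$ ensures that elementary beliefs have short reasons. Without some such hypothesis, a system could pad its reasons until they allowed time for exhaustive search.

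If $\mathrm{NP}=\mathrm{coNP}$, there is a system in which every true claim has a short reason. So a single principle outside $\mathsf{CDL_D}$, realized in polynomial size along with $\mathsf{CDL_P}$, already yields short checkable certificates for all conditional beliefs. In this sense, the certificates of [5] cannot be avoided in a realization of $\mathsf{CDL}$.

### 5.4 Arithmetical semantics

**Definition 5.7 (Arithmetical claims).** Take the natural numbers as worlds, primitive recursive functions $\kappa$ as rank functions, and Boolean combinations of primitive recursive predicates as propositions. All are given by codes and represented in Peano Arithmetic $\mathsf{PA}$ in the standard way. Claims $(\kappa,B^\psi\varphi)$ and their truth are defined as before.

Let $T_{\mathsf{PA}}$ contain $(\kappa,B^\psi\varphi)$ iff either $\mathsf{PA}\vdash\forall n\,(\psi(n)\to\varphi(n))$, or some number $y$ satisfies $\psi$ and
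$$\mathsf{PA}\vdash\forall n\,(\kappa(n)\le\kappa(y)\land\psi(n)\to\varphi(n)).$$

A formula $A$ *holds in* a set $T$ of claims if, for every $\kappa$ and every substitution $\sigma$ of propositions for letters, $A^S\sigma$ is true of all numbers, where $S=\{C\mid(\kappa,C\sigma)\in T\}$.

The set $T_{\mathsf{PA}}$ is recursively enumerable, and its members are true.

**Theorem 5.8 (Arithmetical completeness and maximality).** The formulas that hold in $T_{\mathsf{PA}}$ are exactly the $\mathsf{CDL_D}$-theorems. Moreover, if $T\supseteq T_{\mathsf{PA}}$ is any recursively enumerable set of true claims, then every formula that holds in $T$ is a $\mathsf{CDL_D}$-theorem.

*Proof.* See the appendix. ∎

### 5.5 Other doxastic attitudes

We return to the models $M_\Gamma$. For Boolean formulas $\bar\psi=(\psi_1,\dots,\psi_d)$ and $v\in\{0,1\}^d$, let $\bar\psi^v$ be the conjunction saying that $\bar\psi$ has truth values $v$. The *profile* of $\bar\psi$ sends $v$ to the least rank of a $\bar\psi^v$-world, or to $\infty$ if there is none.

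**Definition 5.9 (Ordinal attitudes).** An *ordinal attitude* is a set $O$ of functions $\{0,1\}^d\to[0,\infty]$, membership in which depends only on the order of the values and on which values are infinite. The claim $(\Gamma,O(\bar\psi))$ is true if the profile of $\bar\psi$ lies in $O$.

Examples are conditional belief, its negation, entrenchment, belief after contraction, and belief after a fixed number of lexicographic revisions. Fix finitely many attitudes. Define postulates, reason systems, and realization of postulates as before, with expressions $O(\bar\psi)$ in place of conditionals. A postulate is *valid* if all its instances are true in all $M_\Gamma$.

**Definition 5.10 (Boxes).** A *box* on a finite set $V$ is a product $\prod_{u\in V}[l(u),r(u)]$ of nonempty intervals of extended reals, with endpoints in $\mathbb N\cup\{\infty\}$ and some $r(u)$ finite.

Let $V$ be the set of valuations of the letters of a postulate. A box on $V$ *forces* $O(\bar\psi)$ if, for each of its points $k$, the function
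$$v\mapsto\min\{k(u)\mid u\models\bar\psi^v\}$$
lies in $O$, where the empty minimum is $\infty$. The postulate is *robust* if every box that forces all its premises forces one of its conclusions.

A *box reason* for $(\Gamma,O(\bar\psi))$ is a box on $\{0,1\}^d$ contained in $O$, together with the following data for each $v$:

- a $\bar\psi^v$-world of rank $r(v)$, if $r(v)$ is finite;
- a proof from (CL) and (MP) of $\bar\psi^v\to\bigvee_{a\in E}[\kappa\ge a]$, for some finite, possibly empty, set $E$ of integers $a\ge l(v)$.

Numbers are written in binary. A system *simulates box reasons* in polynomial time (or size) if each box reason can be converted, within that bound, into one of its own reasons for the same claim.

**Theorem 5.11 (Dichotomy for ordinal attitudes).**

1. Box reasons form a reason system that realizes every robust postulate in polynomial time.
2. Let $\Pi$ be valid but not robust. Some reason system both simulates box reasons and realizes $\Pi$ in polynomial time iff $\mathrm P=\mathrm{NP}$. Some reason system does both in polynomial size iff $\mathrm{NP}=\mathrm{coNP}$.

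*Proof.* See the appendix. ∎

A valid postulate holds at each point of a box, so it is robust if it has just one conclusion. In particular, (RM) can be realized when a reason for $\lnot B^\psi\lnot\varphi$ is supplied as a further input. The obstacle in (RM) is its reliance on the mere absence of a reason.

## 6 Conclusion

We have determined how much of single-agent AGM revision survives the demand for checkable reasons. Table 2 gives explicit postulates for preferential reasoning with Disjunctive Rationality. Unless $\mathrm P=\mathrm{NP}$, no further principle can be added with polynomial-time operations, whatever the reasons are. Interval orders arise here even though the agent's plausibility ordering is total, because her examples and proofs only bound the ranks from above and below. Our reading of nested beliefs uses single-agent introspection, and the corresponding question for Board's multi-agent logic is left open.

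## A Technical results

### A.1 Results for interval models

Fix a finite set of letters. Let $F$ be a set of Boolean formulas over them that represents every truth function. Call a set of conditionals *$F$-disjunctive* if it is closed under the following rules, for $\varphi,\psi,\chi,\delta\in F$.

| Rule | Premises | Conclusion | Condition |
|---|---|---|---|
| Id | none | $B^\psi\psi$ | |
| Eq | $B^\psi\varphi$ | $B^\delta\chi$ | $\delta\equiv\psi$ and $\varphi\models\chi$ |
| And | $B^\psi\varphi,\ B^\psi\chi$ | $B^\psi\delta$ | $\delta\equiv\varphi\land\chi$ |
| CM | $B^\psi\varphi,\ B^\psi\chi$ | $B^\delta\chi$ | $\delta\equiv\psi\land\varphi$ |
| Or | $B^\psi\varphi,\ B^\chi\varphi$ | $B^\delta\varphi$ | $\delta\equiv\psi\lor\chi$ |
| DR | $B^\delta\varphi$ | $B^\psi\varphi$ or $B^\chi\varphi$ | $\delta\equiv\psi\lor\chi$ |

Write $\hat u$ for a formula true just at the valuation $u$. We assume that $F$ contains $\bot$ and these formulas. The next lemma is essentially known [14, 20, 9], and its last step is Fishburn's representation of interval orders [13].

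**Lemma A.1 (Representation).** Let $S$ be $F$-disjunctive, and let $U=\{u\mid B^{\hat u}\bot\notin S\}$. If $U$ is empty, then $S$ contains every conditional with components in $F$. Otherwise, $U$ carries an interval model in which such a conditional is true iff it belongs to $S$.

*Proof.* By Eq, we may identify formulas with sets of valuations. By Id, Eq, and And, each $X$ has a subset $f(X)$ such that $B^XY\in S$ iff $f(X)\subseteq Y$. The rule Or, applied to $Y$ and $X\setminus Y$, gives (1) below. The rules CM and DR give (2) and (3).

1. If $Y\subseteq X$, then $f(X)\cap Y\subseteq f(Y)$.
2. If $f(X)\subseteq Y\subseteq X$, then $f(Y)\subseteq f(X)$.
3. Either $f(X)\subseteq f(X\cup Y)$ or $f(Y)\subseteq f(X\cup Y)$.

Applying (1) to singletons gives $f(X)\subseteq U$. Then (1) and (2) give $f(X)=f(X\cap U)$. This settles the case $U=\emptyset$.

For $u,v\in U$, put $u\prec v$ iff $v\notin f(\{u,v\})$. This relation is irreflexive. We claim that for $X\subseteq U$, the set $f(X)$ consists of the $\prec$-minimal members of $X$. Members of $f(X)$ are minimal by (1). For the converse, let $v$ be minimal and argue by induction on $|X|$. The case $|X|\le2$ holds by definition. A larger $X$ is the union of two smaller sets containing $v$, and (3) applies.

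Suppose $a\prec b$ and $c\prec d$. Neither $b$ nor $d$ lies in $f(\{a,b,c,d\})$. By (3), applied to $\{a,d\}$ and $\{c,b\}$, we have $a\prec d$ or $c\prec b$. So the sets $P(v)=\{u\mid u\prec v\}$ form a chain. Define
$$l(v)=|P(v)|,\qquad r(u)=\max\{l(v)\mid u\not\prec v\}.$$
Irreflexivity gives $l\le r$. If $u\not\prec v$, then $l(v)\le r(u)$. If $u\prec v$, then $P(v')\subsetneq P(v)$ whenever $u\not\prec v'$, and so $r(u)<l(v)$. Hence $f(X)=\min X$ for $X\subseteq U$. ∎

*Proof of Theorem 3.4.* For soundness, observe that a member of $X$ with least $r$ lies in $\min X$. This gives (WCon). It also shows that $\min X\subseteq Y$ implies $r(X\cap Y)=r(X)$, which gives (CM). The schemes (Or) and (DR) follow from $r(X\cup Y)=\min(r(X),r(Y))$. The remaining schemes and the rules are immediate.

For completeness, let $\Delta$ be a maximal $\mathsf{CDL_D}$-consistent set containing $\lnot A$. Let $F$ consist of all Boolean formulas over the letters of $A$, and let $S$ consist of the conditionals over those letters that lie in $\Delta$. Then $S$ is $F$-disjunctive.

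Call $\chi$ *firm* if $\chi\in\Delta$ and $B^\delta\chi\in\Delta$ for every $\delta$. The firm formulas are closed under tautological consequence. We show by induction that $\chi\leftrightarrow\chi^S$ is firm for each subformula $\chi$ of $A$. Only the case $\chi=B^\psi\varphi$ needs attention.

Write $\psi'=\psi^S$ and $\varphi'=\varphi^S$. By the induction hypothesis and (Succ), both $B^\psi\psi'$ and $B^{\psi'}\psi$ lie in $\Delta$. If $B^\psi\varphi\in\Delta$, then $\Delta$ contains in turn
$$B^\psi\varphi',\qquad B^{\psi\land\psi'}\varphi',\qquad B^{\psi'}(\psi\to\varphi'),\qquad B^{\psi'}\varphi' .$$
These follow by the induction hypothesis, by (CM), by (LE) and (Inc), and by (K), respectively. The converse is symmetric. So $\chi^S=\top$ iff $\chi\in\Delta$, and (PI) or (NI) shows that $\chi\leftrightarrow\chi^S$ is firm.

It follows that the valuation determined by $\Delta$ falsifies $A^S$. By (WCon), it belongs to the set $U$ of Lemma A.1. So $A$ fails in the resulting model. ∎

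### A.2 Results for the term system

**Lemma A.2 (Explicit rules).** For each instance of a rule in Section A.1, with premises $C_i$ and alternative conclusions $D_j$, there is a term $g(\bar x)$ without world constants such that Table 2 implies
$$\bigwedge_ix_i:C_i\to\bigvee_jg:D_j .$$
This remains so after substituting Boolean formulas for letters and terms for variables.

*Proof.* By (eAx) and (eK), a derivation of a tautology $\beta$ gives a term $h$ with $h\rhd^\psi\beta$ for every $\psi$. This provides two operations.

- *Lifting.* If $\varphi_1,\dots,\varphi_k\models\chi$, then from $t_i\rhd^\psi\varphi_i$ for all $i$ we obtain $(h\cdot t_1\cdots t_k)\rhd^\psi\chi$ for a suitable $h$.
- *Moving.* If $\psi\models\delta$, then from $t\rhd^\psi\varphi$ we obtain $(h+t)\rhd^\delta\varphi$ for a suitable $h$, by (eShift).

Id and And follow by lifting. For Eq and Or, move the premises to $\delta$ and lift.

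For CM, lift the first premise to $s\rhd^\psi(\psi\to\delta)$. Then (eShift) gives $(s+x_2)\rhd^\delta(\psi\to\chi)$, and we lift again.

For DR, move the premise from $\delta$ to $\psi\lor\chi$ and apply (eSplit). Lift each alternative, and take the sum of the two terms.

Finally, the instances of Table 2 are closed under both kinds of substitution. ∎

*Proof of Theorem 5.4.* Every formula in $\mathrm{Th}(t)$ is a subformula of some $\alpha$ or $y^\downarrow$ at a leaf of $t$. So $t:C$ is decidable in polynomial time.

A minimal $\psi$-world satisfies $y^\downarrow$ for each live $e_y$, and therefore satisfies every member of $\mathrm{Th}(t)$. So claims with reasons are true. Conversely, let $B^\psi\varphi$ be true. If $\psi$ is unsatisfiable, then $\psi\to\varphi$ is a tautology, and its derivation gives a reason. Otherwise, let $y$ be a minimal $\psi$-world. Then $y^\downarrow\to(\psi\to\varphi)$ is a tautology, which gives a reason $h\cdot e_y$.

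We next check Table 2. The set $\mathrm{Th}^\psi_Z(t)$ grows with $Z$, so (eAx), (eK), and (eSum) hold.

For (eShift), let $Z=Z(s+t)$. It suffices to show that each leaf live for $\psi$ is live for $\chi$. If $Z$ has no $\psi$-world, there are no such leaves. Otherwise, let $z$ have least rank among the $\psi$-worlds of $Z$. Then $z\le y$ for each live $e_y$. So $z$ satisfies every member of $\mathrm{Th}^\psi_Z(s)$, including $\psi\to\chi$. Thus $z$ satisfies $\chi$ and keeps those leaves live.

For (eSplit), the case where $Z(t)$ has no $(\psi\lor\chi)$-world is again immediate. Otherwise, take one of least rank. It satisfies one of the disjuncts and keeps all live leaves live for that disjunct.

Now let $A\in\mathsf{CDL_D}$. Choose a finite $F$ as in Section A.1 that contains the components of all members of $Q(A)$. Given $\Gamma,\sigma,X$, begin with $Y=X$. While $S(Y)$ violates a rule instance over $F$, take the term $g$ of Lemma A.2, apply $\sigma$, substitute reasons from $Y$ for its variables, and add the result to $Y$.

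Each step adds to $S(Y)$ a new conditional with components in $F$. So there are at most $|F|^2$ steps, a number depending only on $A$. Each new term has size $O(|Y|+|\sigma|+1)$, and the procedure runs in polynomial time.

At the end, $S(Y)$ is $F$-disjunctive. Let $U$ be as in Lemma A.1. For $u\notin U$, the claim $(\Gamma,B^{\hat u\sigma}\bot)$ has a reason, so $\hat u\sigma$ is unsatisfiable. Hence every world induces, through $\sigma$, a valuation in $U$. In particular, $U$ is nonempty. By Theorem 3.4, $A^{S(Y)}$ is true throughout $U$. Therefore $A^{S(Y)}\sigma$ is a tautology. ∎

*Proof of Theorem 5.5.* Suppose the postulate is a theorem. Take any truth assignment to the expressions $t\rhd^\psi\varphi$ that satisfies Table 2 and all $x_i:C_i$. Let $S$ contain each conditional $C$ over the letters of the postulate for which $t:C$ is true for some term $t(\bar x)$ without world constants.

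By Lemma A.2, $S$ is $F$-disjunctive, where $F$ consists of all Boolean formulas over those letters. By Lemma A.1 and Theorem 3.4, it contains some $D_j$. By propositional compactness, finitely many terms suffice for all such assignments. Their sum is the required term.

Conversely, in an interval model, interpret $t\rhd^\psi\varphi$ as saying that $\varphi$ holds at every $u$ with $l(u)\le r([\![\psi]\!])$. Then $t:C$ is equivalent to $C$, and (eAx), (eK), and (eSum) are true. The first premise of (eShift) implies $r([\![\chi]\!])\le r([\![\psi]\!])$, which gives (eShift). The formula for $r(X\cup Y)$ gives (eSplit). So the postulate holds in every interval model, and Theorem 3.4 applies. ∎

### A.3 Results for arbitrary reason systems

Fix $A\notin\mathsf{CDL_D}$. We turn an interval countermodel into a belief state in which the ends of each interval correspond to the two answers to a satisfiability question.

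Let $(U,l,r)$ refute $A$ at $u^*$, and let $S$ consist of the members of $Q(A)$ true in this model. Choose $u_0$ with least $r$. Replacing each $l(u)$ by $\max(l(u),r(u_0))$ changes no set $\min X$. So we may assume that
$$l(u_0)=r(u_0)\le l(u)\qquad\text{for all }u\in U.$$

Choose satisfiable formulas $a_u,b_u$ ($u\in U$), in letters $\bar z$, that partition the worlds. Call them *cells*. Let $\Gamma$ give rank $r(u)$ to $a_u$ and rank $l(u)$ to $b_u$. Using further letters $q_u$, assign a *type* in $U$ to each world as follows.

| The world satisfies | Its rank | Its type |
|---|---|---|
| $a_u$ | $r(u)$ | $u$ |
| $b_u\land q_u$ | $l(u)$ | $u$ |
| $b_u\land\lnot q_u$ | $l(u)$ | $u_0$ |

By our assumption on $u_0$,
$$\text{every world of type $u$ has rank at least $l(u)$.}\tag{$*$}$$

Let $\tau$ be a substitution such that a world satisfies $\tau(p)$ iff its type satisfies $p$. For a family $\bar\theta=(\theta_u)_{u\in U}$ of Boolean formulas not containing the letters $\bar z$, let $\sigma_{\bar\theta}$ be $\tau$ followed by $q_u\mapsto\theta_u$. When using $\sigma_{\bar\theta}$, we compute types with $\theta_u$ in place of $q_u$.

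Finally, let $H$ be the conjunction of the conditionals $B^{c\lor d}c$, where $c$ and $d$ are cells and $c$ has strictly lower rank than $d$. Each of these is true in $M_\Gamma$.

**Lemma A.3 (Sensitivity).**

1. For each $C\in S$, the postulate $H\to C\tau$ is a $\mathsf{CDL_P}$-theorem.
2. For each $C\in Q(A)\setminus S$, there is $u(C)\in U$ such that $(\Gamma,C\sigma_{\bar\theta})$ is false whenever $u(C)$ is the only index $u$ with $\theta_u$ satisfiable.
3. For every $\bar\theta$, the formula $A^S\sigma_{\bar\theta}$ is not a tautology.

*Proof.* Write $C=B^\psi\varphi$.

(1) If no member of $U$ satisfies $\psi$, then $\psi\tau$ is unsatisfiable, and $C\tau$ follows from (Succ), (MN), and (K). Otherwise, let $v$ be a member of $[\![\psi]\!]$ with least $r$. Then $a_v\models\psi\tau$.

Let $d$ be a cell of rank greater than $r(v)$, and put $\delta=a_v\lor d$. From the conjunct $B^\delta a_v$ of $H$ we obtain $B^\delta(\psi\tau)$ and $B^\delta\lnot d$. Then (CM) gives $B^{\delta\land\psi\tau}\lnot d$. Also $B^{\lnot\delta\land\psi\tau}\lnot d$ is a theorem, since its antecedent entails $\lnot d$. By (Or) and (LE), we obtain $B^{\psi\tau}\lnot d$.

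A world outside all such cells $d$ has rank at most $r(v)$. If it satisfies $\psi\tau$, then by $(*)$ its type lies in $\min[\![\psi]\!]$, and so it satisfies $\varphi\tau$. Thus $\psi\tau\land\bigwedge_d\lnot d\to\varphi\tau$ is a tautology. Now (Succ), (MN), and (K) give $C\tau$.

(2) Choose $u=u(C)$ in $\min[\![\psi]\!]\setminus[\![\varphi]\!]$, and suppose that only $\theta_u$ is satisfiable. Since $b_u$ and $\theta_u$ share no letters, some world $w$ satisfies both. It has type $u$ and rank $l(u)$.

Consider any $\psi\sigma_{\bar\theta}$-world, and let $v$ be its type. If $v=u$, its rank is at least $l(u)$ by $(*)$. If $v\ne u$, then $\theta_v$ is unsatisfiable, so the world lies in $a_v$ or else $v=u_0$. In either case its rank is at least $r(v)$, and $r(v)\ge l(u)$ by the choice of $u$. So $w$ is a minimal $\psi\sigma_{\bar\theta}$-world, and it falsifies $\varphi\sigma_{\bar\theta}$.

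(3) The worlds in $a_{u^*}$ have type $u^*$, which falsifies $A^S$. ∎

Call an index of a family of formulas *dispensable* if it is not the unique index of a satisfiable member. Deleting that member does not change whether some member is satisfiable. The next lemma is the pruning argument for selective and membership comparable sets [22, 1, 7, 19].

**Lemma A.4 (Pruning).** Fix $N\ge1$. Suppose that a polynomial-time verifier, given $N$ Boolean formulas, an index, and a string, accepts only if the index is dispensable. If every family of $N$ formulas has an accepted index and string of polynomial size, then $\mathrm{NP}=\mathrm{coNP}$. If these can be found in polynomial time, then $\mathrm P=\mathrm{NP}$.

*Proof.* To test $\theta$ for satisfiability, begin with the list $(\theta)$. For each letter of $\theta$ in turn, replace each member of the list by its two instances under $\top$ and $\bot$. Then, while the list has more than $N$ members, delete a dispensable one among the first $N$.

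The list never has more than $2N$ members, each of size $O(|\theta|)$. It has a satisfiable member iff $\theta$ is satisfiable. At the end its members contain no letters, and we evaluate them.

Under the second hypothesis, this is a polynomial-time algorithm. Under the first, we guess and check an index and a string at each deletion, aborting if the check fails. Some run does not abort, and every such run gives the correct answer. So unsatisfiability is in $\mathrm{NP}$. ∎

*Proof of Theorem 5.6.* Suppose that a system realizes $L$, and that $A\in L\setminus\mathsf{CDL_D}$. Use the construction above. Fix a stock $X_0$ containing a reason, at $\Gamma$, for each conjunct of $H$. Neither $\Gamma$ nor $X_0$ depends on $\bar\theta$.

Let $\bar\theta$ be given, with its letters renamed if necessary to avoid $\bar z$. For each $C\in S$, the system realizes $H\to C\tau$, by Lemma A.3(1). Apply this to $X_0$ and the substitution $q_u\mapsto\theta_u$, which leaves $H$ unchanged. Taking the union of the results gives a stock $X$ containing reasons for all $(\Gamma,C\sigma_{\bar\theta})$ with $C\in S$.

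Now use the realization of $A$ to obtain a stock $Y\supseteq X$ that verifies $A$ at $(\Gamma,\sigma_{\bar\theta})$. We have $S\subseteq S(Y)\cap Q(A)$, and Lemma A.3(3) shows that the inclusion is strict. So $Y$ contains a reason for $(\Gamma,C\sigma_{\bar\theta})$ for some $C\in Q(A)\setminus S$.

Let the verifier accept an index $u$ and a string $t$ when $t$ is a reason for $(\Gamma,C\sigma_{\bar\theta})$ for some $C\in Q(A)\setminus S$ with $u(C)=u$. By Lemma A.3(2), it accepts only dispensable indices. We have just produced an accepted pair in polynomial time or of polynomial size, according to the hypothesis. Lemma A.4 gives $\mathrm P=\mathrm{NP}$ or $\mathrm{NP}=\mathrm{coNP}$, respectively.

For the converses, Theorem 5.4 covers the case $L\subseteq\mathsf{CDL_D}$. The set of true claims lies in $\mathrm P^{\mathrm{NP}}$, since least ranks can be found by binary search. If $\mathrm P=\mathrm{NP}$, let every string be a reason for every true claim. If $\mathrm{NP}=\mathrm{coNP}$, the set of true claims is in $\mathrm{NP}$, and we take its witnesses as reasons.

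In either case, given $A\in\mathsf{CDL}$, extend $X$ by reasons for all true claims $(\Gamma,C\sigma)$ with $C\in Q(A)$. For the resulting $Y$, the formula $A^{S(Y)}\sigma$ has the same truth set in $M_\Gamma$ as $A\sigma$. By the soundness of $\mathsf{CDL}$, it is a tautology. ∎

### A.4 Results for arithmetic

*Proof of Theorem 5.8.* Fix $\kappa$ and $\sigma$. We first check that $\{C\mid(\kappa,C\sigma)\in T_{\mathsf{PA}}\}$ is closed under the rules of Section A.1.

Say that a proof as in Definition 5.7 has *level* $\kappa(y)$ if it uses the witness $y$, and level $\infty$ if it uses none. Its implication remains provable at every lower level. Id and Eq are immediate. For And, CM, and Or, use the lower of the two levels, together with its witness if it has one. In CM, this witness satisfies $\varphi\sigma$ by the first premise and the soundness of $\mathsf{PA}$. For DR, choose a disjunct satisfied by the witness, or either disjunct if there is no witness.

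Since the members of $T_{\mathsf{PA}}$ are true, the last paragraph of the proof of Theorem 5.4 applies. So every $\mathsf{CDL_D}$-theorem holds in $T_{\mathsf{PA}}$.

Now let $T$ be as in the theorem, and suppose that $A\notin\mathsf{CDL_D}$ holds in $T$. We use self-reference in the manner of Solovay [23]. Repeat the construction of Section A.3, with the residue classes modulo $2|U|$ as cells, and let $\kappa$ be the resulting rank function. For a program $e$, let $\theta_u(n)$ say that $e$ halts within $n$ steps with output $u$. Let $\sigma_e$ be the resulting substitution.

For each $e$ and each $C=B^\psi\varphi\in S$, we have $(\kappa,C\sigma_e)\in T_{\mathsf{PA}}$. Indeed, if no member of $U$ satisfies $\psi$, then $\mathsf{PA}$ proves that no number satisfies $\psi\sigma_e$. Otherwise, take a witness in the cell $a_v$ from the proof of Lemma A.3(1). The required implication is then provable by a finite case distinction on the cells and the $\theta_u$.

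By the recursion theorem, choose $e$ to act as follows. It enumerates $T$ until it finds a claim $(\kappa,C\sigma_e)$ with $C\in Q(A)\setminus S$, and then it outputs $u(C)$. It does find one, because $A$ holds in $T$ while $A^S\sigma_e$ fails on $a_{u^*}$.

Hence $\theta_{u(C)}$ is true of all large numbers, including some in $b_{u(C)}$, and every other $\theta_u$ is empty. By the proof of Lemma A.3(2), the claim that $e$ found is false. This contradicts the assumption on $T$. Taking $T=T_{\mathsf{PA}}$ also completes the proof of the first assertion. ∎

### A.5 Results for ordinal attitudes

Let $K$ be a box on $V$. Write $K_{\bar\psi}$ for its image under the map in Definition 5.10. This image is again a box, whose $v$-interval is
$$\Big[\min_{u\models\bar\psi^v}l(u),\ \min_{u\models\bar\psi^v}r(u)\Big].$$
Indeed, the classes for different $v$ are disjoint, and a value $a$ in this interval is attained by setting $k(u)=\max(a,l(u))$ on the class of $v$. So $K$ forces $O(\bar\psi)$ iff $K_{\bar\psi}\subseteq O$.

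*Proof of Theorem 5.11.* (1) Whether a box is contained in $O$ depends only on the order of its endpoints and on which are infinite. So box reasons can be checked in polynomial time. The data in a box reason place the true profile inside its box, so its claim is true. Conversely, a true claim has a reason whose box is a single point.

Consider a robust postulate, and suppose we have box reasons for its premises $O_i(\bar\psi_i\sigma)$. Collect the worlds that they exhibit, together with one arbitrary world. For $u\in V$, make the following definitions.

- Let $r(u)$ be the least rank of a collected world satisfying $\hat u\sigma$, or $\infty$ if there is none.
- For each $i$, take the lower endpoint that the $i$th reason assigns to the truth values of $\bar\psi_i$ at $u$. Let $l(u)$ be the greatest of these, or $0$ if there are no premises.

The given proofs are sound, so $l\le r$, and we obtain a box $K$. Each $K_{\bar\psi_i}$ is contained in the $i$th given box. So $K$ forces the premises, and by robustness it forces some conclusion $O(\bar\varphi)$.

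From the given proofs and instances of fixed tautologies, we obtain for each $u$ a proof that $\hat u\sigma$ implies a disjunction of formulas $[\kappa\ge a]$ with $a\ge l(u)$. Combining these by cases proves the lower bounds of $K_{\bar\varphi}$. The collected worlds witness its finite upper bounds. This constructs a box reason for $O(\bar\varphi\sigma)$ in polynomial time.

(2) Let $K$ force all premises of $\Pi$ and none of its conclusions. For each conclusion $D_j$, choose a point $k_j\in K$ at which it fails. After applying an increasing bijection of $[0,\infty]$, we may assume that all finite endpoints of $K$ and all finite coordinates of the $k_j$ are integers. Choose $u_0$ with $r(u_0)$ finite.

Partition the worlds into satisfiable cells $a_u$, for $r(u)$ finite, and $b_{j,u}$, for $k_j(u)$ finite. Given $\theta_1,\dots,\theta_n$ in other letters, assign ranks and types as follows.

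| The world satisfies | Its rank | Its type |
|---|---|---|
| $a_u$ | $r(u)$ | $u$ |
| $b_{j,u}\land\theta_j$ | $k_j(u)$ | $u$ |
| $b_{j,u}\land\lnot\theta_j$ | $r(u_0)$ | $u_0$ |

This defines $\Gamma$ and $\sigma$ as instances of a fixed belief state and a fixed substitution under $q_j\mapsto\theta_j$. Every world of type $u$ has rank at least $l(u)$. So each premise $O_i(\bar\psi_i\sigma)$ has a box reason with box $K_{\bar\psi_i}$, computable in polynomial time. Its witnesses are fixed worlds in the cells $a_u$, and its proofs are instances of fixed proofs.

By simulation and realization, we obtain a reason for some $D_j\sigma$. If $j$ were the unique index with $\theta_j$ satisfiable, then the least rank of each type $u$ would be $\min(r(u),k_j(u))=k_j(u)$, and $D_j\sigma$ would be false. So any reason for $D_j\sigma$ shows that $j$ is dispensable. Lemma A.4 gives the stated collapses.

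Conversely, the truth of claims is again in $\mathrm P^{\mathrm{NP}}$. Under the relevant collapse, the systems in the proof of Theorem 5.6 supply a reason for every true claim in polynomial time or size, respectively. They therefore simulate box reasons and realize every valid postulate. ∎

## References

1. M. Agrawal and V. Arvind. Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science*, 158:361–370, 1996.
2. C. E. Alchourrón, P. Gärdenfors, and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50:510–530, 1985.
3. S. Artemov. Explicit provability and constructive semantics. *Bulletin of Symbolic Logic*, 7:1–36, 2001.
4. S. Artemov and R. Kuznets. Logical omniscience as infeasibility. *Annals of Pure and Applied Logic*, 165:6–25, 2014.
5. A. Baltag, B. Renne, and S. Smets. Revisable justified belief: preliminary report. arXiv:1503.08141, 2015.
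6. A. Baltag and S. Smets. A qualitative theory of dynamic interactive belief revision. In *Logic and the Foundations of Game and Decision Theory (LOFT 7)*, pages 11–58. Amsterdam University Press, 2008.
7. R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 120:304–314, 1995.
8. O. Board. Dynamic interactive epistemology. *Games and Economic Behavior*, 49:49–80, 2004.
9. R. Booth and I. Varzinczak. Interval orders, biorders and credibility-limited belief revision. arXiv:2604.27156, 2026.
10. S. A. Cook and R. A. Reckhow. The relative efficiency of propositional proof systems. *Journal of Symbolic Logic*, 44:36–50, 1979.
11. T. Eiter and G. Gottlob. On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence*, 57:227–270, 1992.
12. F. L. G. Faroldi, A. Rohani, and T. Studer. Conditional obligations in justification logic. In *Proceedings of WoLLIC*, 2023.
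13. P. C. Fishburn. *Interval Orders and Interval Graphs*. Wiley, 1985.
14. M. Freund. Injective models and disjunctive relations. *Journal of Logic and Computation*, 3:231–247, 1993.
15. G. Haas. JuDAS: a theory of rational belief revision. *Synthese*, 197:5027–5050, 2020.
16. S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44:167–207, 1990.
17. R. Kuznets and T. Studer. Update as evidence: belief expansion. In *Proceedings of LFCS*, 2013.
18. B. Nebel. How hard is it to revise a belief base? In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, volume 3. Kluwer, 1998.
19. M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24:1068–1081, 1995.
20. H. Rott. Four floors for the theory of theory change: the case of imperfect discrimination. In *Proceedings of JELIA*, 2014.
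21. H. Rott and M. Pagnucco. Severe withdrawal (and recovery). *Journal of Philosophical Logic*, 28:501–547, 1999.
22. A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13:55–65, 1979.
23. R. M. Solovay. Provability interpretations of modal logic. *Israel Journal of Mathematics*, 25:287–304, 1976.
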